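\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{The Asymptotic Tradeoff among Delay, Battery Size and Reliable Power for Rate-Adaptive Energy Harvesting Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting transmitter can cut its use of a Reliable Energy Source (RES) by storing energy or by delaying data. We determine what the two achieve together on a rate-adaptive fading link when the battery size $B$ and the average delay $D$ are large. The inputs are independent and identically distributed over slots, the arrivals are bounded and nondegenerate, and the average power--rate curve is smooth and strictly convex. If the mean harvest equals the least power that supports the traffic, the minimum RES power is of order $1/(B+D)+1/B^{2}+1/D^{2}$. Storage and delay therefore substitute for each other only while each exceeds the square root of the other. We find the leading constant for every relative growth of $B$ and $D$, and its dependence on a harvest surplus or deficit of the same order. The lower bounds hold for all causal schedulers and are matched by explicit policies. For a balanced harvest and $D$ proportional to $B$, we also solve the offline problem to leading order. Knowing the entire future then multiplies the RES power by a factor that tends to $2/\pi$ as $D/B$ grows.
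\end{abstract}

\section{Introduction}

Harvested energy is free, but it seldom arrives when the data do. A transmitter with a finite battery discards energy at some times and runs short at others. A backup supply such as the power grid removes the shortages, and the designer then wants to draw on it as little as possible. A larger battery helps, and so does a looser delay requirement. The basic design question is how much of each is needed.

The two resources have mostly been studied separately. For a conventional supply, Berry and Gallager \cite{BG} showed that average delay $D$ costs an excess power of order at least $1/D^{2}$, and Neely \cite{Neely} attained this order up to logarithmic factors. For a harvesting node, Srivastava and Koksal \cite{SK} came within $O((\log B)^2/B^2)$ of the best utility with a battery of size $B$. Zhang and Lau \cite{ZL} derived asymptotic delay-aware power control for a node with no backup. Exact solutions are hard to describe, since the optimal rate need not be monotone in the state \cite{SM}.

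Other work combines harvested and reliable energy. Power allocation over a finite horizon was studied in \cite{GZN}. Cui, Lau and Zhang \cite{CLZ} analyzed the grid power and delay of a Lyapunov-based policy in a small-delay regime. Our starting point is the work of Liu, Dai and Chen \cite{LDC}, where each packet costs a fixed amount of energy. For three Bernoulli arrival models, they showed that the Reliable Energy Source (RES) should be used only when the battery is empty and the backlog passes a threshold. They left open the case of flexible rates over a time-varying channel.

Flexible rates change the problem. With a fixed energy per packet, a waiting packet absorbs harvested energy just as free battery space does. With a convex energy function, following the fluctuations of the traffic or of the harvest wastes energy. The two buffers must then smooth their own inputs, and must also jointly absorb the mismatch between supply and demand.

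In this paper, we solve this problem to leading order for large $B$ and $D$, assuming i.i.d.\ slots, bounded nondegenerate arrivals and a smooth power--rate curve. Let $Q$ be the allowed mean backlog, valued at the marginal energy per bit, so that $Q$ is proportional to $D$. When the mean harvest just supports the traffic, the minimum RES power satisfies
\begin{equation}\label{eq:intro}
G^*\sim\begin{cases}
A_q/Q^{2}, & Q\ll\sqrt B,\\[2pt]
\sigma^2\big/\big(\sqrt Q+\sqrt{Q+2B}\big)^{2}, & \sqrt B\ll Q\ll B^{2},\\[2pt]
A_b/B^{2}, & Q\gg B^{2},
\end{cases}
\end{equation}
with explicit constants. The first and last lines are sharp counterparts of the single-resource laws in \cite{BG,SK}. Our main contribution is the joint law between them. Theorem \ref{thm:main} gives it, including both transitions and the effect of a harvest surplus or deficit. A backlog threshold remains asymptotically optimal when $Q$ is of order $B$ or $B^2$. When $Q$ is of order $\sqrt B$, the scheduler instead shortens its queue as the battery fills.

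The analysis separates the state into a slow energy balance and a fast buffer. It draws on workload reduction \cite{HV} and perturbed test functions \cite{Evans}. The reduced problems are Brownian control problems of the kinds solved by Harrison and Taksar \cite{HT} and by Ata, Harrison and Shepp \cite{AHS}. The constants $A_q$ and $A_b$ come from the classical ground states of a linear potential and of a box. We identify the reduced problems and prove matching bounds directly for the discrete-time link, without assuming a diffusion approximation.

Section \ref{sec:model} describes the link. Section \ref{sec:balance} introduces the energy balance, and Section \ref{sec:reduced} formulates the reduced problems. Section \ref{sec:opt} presents the policies, the optimal tradeoff and the offline comparison. Numerical values and conclusions follow in Sections \ref{sec:num} and \ref{sec:con}. The longer proofs are in the appendices.

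\section{System Model}\label{sec:model}

\subsection{System Description}

In slot $t$, an amount $a_t\ge0$ of data and an amount $e_t\ge0$ of energy arrive, and the channel is in state $h_t$. The triples $(a_t,e_t,h_t)$ are i.i.d.\ over $t$, their components may be dependent, and $a_t,e_t$ are bounded. Put $\lambda=\E a_t$. Sending $r\in[0,R]$ units of data takes energy $c(r,h)$, where $R<\infty$. The measurable function $c$ is nondecreasing and lower semicontinuous in $r$, and $c(0,h)=0$.

The source sends $r_t\le\min\{R,q_{t-1}+a_t\}$, draws $g_t\ge0$ from the RES and discards $o_t\ge0$ units of energy. Starting from $q_0=b_0=0$, the backlog and the battery level evolve as
\begin{equation}\label{eq:dyn}
q_t=q_{t-1}+a_t-r_t,\qquad b_t=b_{t-1}+e_t+g_t-c(r_t,h_t)-o_t\in[0,B].
\end{equation}
A \emph{causal} policy may use all inputs up to and including slot $t$, as well as private randomness. Allowing arbitrary $g_t$ and $o_t$ is only a convenience, by the following standard fact.

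\begin{lem}\label{lem:first}
Fix the inputs and the rates. Drawing from the RES only to keep $b_t\ge0$, and discarding only to keep $b_t\le B$, minimizes $\sum_{t\le n}g_t$ for every $n$.
\end{lem}
\begin{IEEEproof}
We show by induction that this rule minimizes both the total drawn and the total discarded. If it draws in slot $n$, it ends with an empty battery and has discarded no more than any other rule. By \eqref{eq:dyn}, it has drawn no more. A slot in which it discards is symmetric.
\end{IEEEproof}

\subsection{Rate Adaptation}

For a water level $p>0$, let
\[
\psi(p,h)=\max_{0\le r\le R}\{pr-c(r,h)\},\qquad \Psi(p)=\E\psi(p,h_t).
\]
Let $\hat r_p(h)$ be the smallest maximizer and $\hat c_p(h)=c(\hat r_p(h),h)\le pR$. Both are nondecreasing in $p$, and $\E\hat r_p=\Psi'(p)$ wherever the derivative exists.

\begin{ass}\label{a1}
There is $\kappa>0$ such that $\Psi$ is $C^3$ near $\kappa$, $\Psi'(\kappa)=\lambda$ and $\Psi''(\kappa)>0$.
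\end{ass}

For $0<\lambda<R$, this covers $c(r,h)=(\mathrm e^r-1)/h$ on a static or Rayleigh channel. It also covers finitely many modulation modes, with energies proportional to $1/h$, on a Rayleigh channel. The least average power that supports the traffic is $P_0=\E\hat c_\kappa$, and $\kappa$ is the marginal energy per unit of data.

To vary the size of the harvester, we write $e_t=(1+\delta/P_0)e^0_t$ with $\E e_t^0=P_0$. Thus $\delta>-P_0$ is the mean \emph{harvest surplus}. Define
\[
\sigma_q^2=\kappa^2\Var\big(a_t-\hat r_\kappa(h_t)\big),\quad
\sigma_b^2=\Var\big(e^0_t-\hat c_\kappa(h_t)\big),\quad
\sigma^2=\Var\big(e^0_t-\kappa a_t+\psi(\kappa,h_t)\big).
\]

\begin{ass}\label{a2}
The variances $\sigma_q^2$, $\sigma_b^2$ and $\sigma^2$ are positive.
\end{ass}

This holds, for example, if $a_t,e_t,h_t$ are independent and neither arrival is constant. Both assumptions are in force throughout. Let $-\mu=-2.3381\ldots$ be the largest zero of the Airy function $\Ai$, and put
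\begin{equation}\label{eq:const}
\chi=\kappa^2\Psi''(\kappa),\qquad A_q=\frac{2\mu^3\sigma_q^4}{27\chi},\qquad A_b=\frac{\pi^2\sigma_b^4}{2\chi}.
\end{equation}

\subsection{Average Delay and Power Consumption}

Let $\bar G=\limsup_n n^{-1}\sum_{t\le n}\E g_t$ and $\bar q=\limsup_n n^{-1}\sum_{t\le n}\E q_t$. As in \cite{LDC}, the average delay is $\bar q/\lambda$. For a delay budget $D$, set $Q=\kappa\lambda D$ and
\[
G^*=G^*(B,Q,\delta)=\inf\{\bar G:\ \text{causal policies with }\kappa\bar q\le Q\}.
\]
The minimum delay under an RES power constraint is the inverse of this curve. From now on we choose the unit of data so that $\kappa=1$. This leaves $Q$, the three variances and \eqref{eq:const} unchanged. Our basic scales are
\begin{equation}\label{eq:eps}
N=B+Q,\qquad \eps=\frac1{B+Q}+\frac1{B^2}+\frac1{Q^2}.
\end{equation}

Asymptotic notation refers to $\min\{B,Q\}\to\infty$, with $c$ and the law of $(a_t,e_t^0,h_t)$ fixed. Since our claims concern limits, we freely pass to subsequences on which ratios such as $Q/B$ and $\delta/\eps$ converge, possibly to infinity. We write $w^\pm=\max\{\pm w,0\}$. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

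\section{Energy Balance Modeling}\label{sec:balance}

The \emph{balance} $W_t=b_t-q_t$ is the stored energy minus the energy owed to the backlog. It satisfies $W_t\le B$ and $q_t=W_t^-+\min\{q_t,b_t\}$. Define the rate deviation, the energy loss and the net input by
\[
d_t=r_t-\hat r_1(h_t),\qquad l_t=o_t+c(r_t,h_t)-r_t+\psi(1,h_t)\ge0,\qquad \omega_t=e_t-a_t+\psi(1,h_t).
\]
With $\Delta$ denoting the change over a slot, \eqref{eq:dyn} becomes
\begin{equation}\label{eq:inc}
\Delta W=\omega+g-l,\qquad \Delta q=(a-\hat r_1)-d,\qquad \Delta b=(e-\hat c_1)-d+g-l .
\end{equation}
Here $\E\omega=\E(e-\hat c_1)=\delta$ and $\E(a-\hat r_1)=0$. A change of rate moves $q$ and $b$ together, and affects $W$ only through the loss.

We write $\av X$ for the limit of $n^{-1}\sum_{t\le n}\E X_t$ along any sequence of horizons on which the averages in question converge. No error term below depends on that sequence. Functions of the state are evaluated at the start of the slot, so $\av{vl}$ is the average of $v(W_{t-1})l_t$.

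Consider a causal policy with finite $\bar G$ and $\bar q$. The backlog has bounded increments, so $\bar q<\infty$ forces $\E q_n=o(n)$ as $n\to\infty$. Hence $\av{\Delta f}=0$ for every Lipschitz function $f$ of the state. In particular,
\begin{equation}\label{eq:cons}
\av l=\av g+\delta .
\end{equation}

Call a function $v(w)$ \emph{slow} if $v=O(1)$, $v'=O(1/N)$, and $v'$ has Lipschitz constant $O(1/N^2)$. It need only be defined for $w\le B+\sup|\omega|$. It will represent the value of one unit of energy when the balance is $w$.

\begin{lem}\label{lem:outer}
Let $\delta=O(\eps)$ and let $v$ be slow.

(i) If $v$ is nonincreasing, $v\le1$ and $\av g=O(\eps)$, then
\[
\av g\ge\av{vl}-\av{\delta v+\tfrac12\sigma^2v'}-o(\eps).
\]

(ii) If $g_t$ and $l_t$ are bounded by a constant, then
\[
\av{vg}=\av{vl}-\av{\delta v+\tfrac12\sigma^2v'}+o(\eps+\av g).
\]
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:outer}.
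\end{IEEEproof}

Next we bound the loss caused by keeping each buffer within its range.

\begin{lem}\label{lem:inner}
Let $\delta=O(\eps)$ and $\av g=O(\eps)$, and let $v$ be slow.

(i) If $v\ge0$ on $(-\infty,B]$, then $\av{vl}\ge A_b\av v/B^2-o(\eps)$.

(ii) If $v\ge c_0$, $\theta\asymp\sqrt\eps$ and $\beta=\beta(\theta):=2\theta^3/\sqrt{A_q}$, then
\[
\av{vl}+\beta\av q\ge3\theta^2\av{v^{1/3}}-o(\eps).
\]
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:inner}.
\end{IEEEproof}

\emph{Remark}: We have $3\theta^2v^{1/3}=\min_{m>0}\{vA_q/m^2+\beta m\}$. Part (ii) thus says that a mean backlog $m$ costs a loss of at least $A_q/m^2$, separately at each value of the balance. The fact that $v$ may vary is what lets us combine the two lemmas.

\section{Reduced Problem Formulation}\label{sec:reduced}

A Brownian motion with drift $\delta$ and variance $\sigma^2$, reflected in an interval of length $L$, is pushed at its lower end at rate $\rho(\delta,\sigma^2/(2L))$, where
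\[
\rho(\delta,x)=\frac{\delta}{\exp(\delta/x)-1},\qquad \rho(0,x)=x,\qquad \rho(\delta,0)=\delta^- .
\]
This function is continuous and nondecreasing in $x$. It is nonincreasing and $1$-Lipschitz in $\delta$, and
\begin{equation}\label{eq:rho}
\delta^-\le\rho(\delta,x)\le\delta^-+x .
\end{equation}
We now define two functions that will describe $G^*$. The Brownian picture only motivates them.

\subsection{Short Delay}

If $Q\ll B$, the balance lives on $[0,B]$. The scheduler controls its drift by choosing how much backlog to hold. Put $x=\sigma^2/(2B)$ and $y=A_q/Q^2$. For $\theta\ge0$, let $\gamma(\theta)$ be the unique number exceeding $\max_{0\le v\le1}(3\theta^2v^{1/3}-\delta v)$ for which
\begin{equation}\label{eq:gamma}
x\int_0^1\frac{dv}{\gamma(\theta)+\delta v-3\theta^2v^{1/3}}=1 .
\end{equation}
Define
\begin{equation}\label{eq:G1}
\Gamma_1=\max_{\theta\ge0}\{\gamma(\theta)-\beta(\theta)Q\}=\max_{\theta\ge0}\{\gamma(\theta)-2\theta^3/\sqrt y\}.
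\end{equation}

\subsection{Long Delay}

If $Q\gg\sqrt B$, the balance is allowed to fall to a level $-K$. Smoothing the harvest lowers its drift to
\[
\delta'=\delta-A_b/B^2 .
\]
Let $\alpha=2\delta'/\sigma^2$, and let $f_K(w)\propto\exp(\alpha w)$ be normalized to have integral one on $[-K,B]$. The mean backlog and the RES power are then
\begin{equation}\label{eq:QK}
Q_K=\int_{-K}^Bw^-f_K(w)\,dw=\frac{\mathrm e^{\alpha K}-1-\alpha K}{\alpha(\mathrm e^{\alpha(B+K)}-1)},\qquad
\rho_K=\frac{\sigma^2}2f_K(-K)=\rho\Big(\delta',\frac{\sigma^2}{2(B+K)}\Big).
\end{equation}
For $\alpha=0$ the first formula reads $Q_K=K^2/(2(B+K))$. Let $K^*$ solve $Q_K=Q$, with $K^*=\infty$ if there is no solution, and define
\begin{equation}\label{eq:G2}
\Gamma_2=\rho_{K^*}.
\end{equation}

\begin{lem}\label{lem:prop}
(i) The function $\gamma$ is smooth. For $x,y>0$, the function $\Gamma_1$ is continuous and homogeneous of degree one in $(x,y,\delta)$. On compact sets of these parameters, the maximizers in \eqref{eq:G1} stay in a compact subset of $(0,\infty)$. Moreover,
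\begin{equation}\label{eq:sand}
\max\{\rho(\delta,x),(y-\delta)^+\}\le\Gamma_1\le\rho(\delta-y,x).
\end{equation}

(ii) We have $K^*\ge Q$. The product $N\Gamma_2$ is a continuous function of $(Q/N,N\delta')\in[0,1]\times\mathbb R$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:prop}.
\end{IEEEproof}

We will need the value of energy that goes with \eqref{eq:gamma}. Suppose that $Q=o(B)$, $x\asymp\eps$ and $\delta,\theta^2=O(\eps)$. By \eqref{eq:gamma}, the equation
\[
-xV'=\gamma+\delta V-3\theta^2V^{1/3}
\]
has a $C^1$ solution on $[0,1]$ with $V(0)=1$, $V(1)=0$ and $V'<0$. Take this solution for the limiting values of $x/\eps$, $\delta/\eps$ and $\theta^2/\eps$. Approximate it in $C^1[0,1]$ by a smooth nonincreasing function $\tilde V:\mathbb R\to(0,1]$ that is constant near $\pm\infty$. For any fixed $\eta>0$, this gives $\eta'>0$ and a slow function $v(w)=\tilde V(w/B)\ge c_0$ such that, for large $B$,
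\begin{equation}\label{eq:profile}
v(0)\ge1-\eta,\qquad v(B)\le\eta,\qquad
\big|3\theta^2v^{1/3}-\delta v-\tfrac12\sigma^2v'-\gamma(\theta)\big|\le\eta\eps\quad\text{on }[-\eta'B,B].
\end{equation}

\section{Delay Optimal Scheduling With Rate Adaptation}\label{sec:opt}

\subsection{Structure of the Policies}

Policies for three cases suffice. To \emph{operate at level $p$} means to spend $\hat c_p(h_t)$ and send $\hat r_p(h_t)$, padding with dummy data if the queue is short. The energy spent on padding counts as discarded. Unless stated otherwise, the RES only covers a shortfall of the battery, and other energy is discarded only on overflow. Put $\Lambda=\ln(1/\eps)$ and $M=\Lambda^3$.

\subsubsection{Case I, $Q\asymp\sqrt B$}
Let $\theta$ attain \eqref{eq:G1}, let $\beta=\beta(\theta)$, and let $v$ satisfy \eqref{eq:profile}. Define
\begin{equation}\label{eq:airy}
u(\zeta)=-\frac{\Ai'(\zeta-\mu)}{\Ai(\zeta-\mu)}\quad(\zeta>0),\qquad \ell(w)=\Big(\frac{\sigma_q^4v(w)}{2\chi\beta}\Big)^{1/3}.
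\end{equation}
Then $u'=u^2+\mu-\zeta$, $u(0+)=-\infty$, and $u(\zeta)\sim\sqrt\zeta$ at infinity. Also
\begin{equation}\label{eq:ell}
\frac{\sigma_q^4v}{2\chi\ell^2}=\beta\ell,\qquad \mu\beta\ell=3\theta^2v^{1/3}.
\end{equation}
Let $u_M$ be $u$ clipped to $[-M,M]$, with $u_M=-M$ for $\zeta\le0$. The source operates at level $1+\tau$, where
\[
\tau=\frac{\sigma_q^2\,u_M(\zeta)}{\chi\,\ell(W)},\qquad \zeta=\frac{q-q^\circ}{\ell(W)},\qquad q^\circ=\frac1{\Lambda\sqrt\eps}.
\]
The backlog is thus held on a scale proportional to the cube root of the current value of energy.

\subsubsection{Case II, $Q\asymp B$}
Take a threshold $K\asymp N$, and put $s=B^{-0.6}$ and $H=B^{0.7}$. The source operates at level $1+s$ if $q>K$ or $\min\{q,b\}>H$. Otherwise it operates at level $1-s$.

\subsubsection{Case III, $Q\asymp B^2$}
Now let $u(\zeta)=-\pi\cot\pi\zeta$ on $(0,1)$, so that $u'=u^2+\pi^2$. Let $u_M$ be $u$ clipped to $[-M,M]$ and extended by constants. Put
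\[
\tau=\frac{\sigma_b^2\,u_M(\zeta)}{\chi\ell},\qquad \zeta=\frac{b-B/\Lambda}{\ell},\qquad \ell=B(1-2/\Lambda).
\]
Take $K\asymp N$. If $q\le K$, the source operates at level $1+\tau$. If $q>K$, it raises the level by $s=B^{-1/2}$, and the RES pays the increment $\hat c_{1+\tau+s}-\hat c_{1+\tau}$.

\begin{lem}\label{lem:pol}
Let $\delta=O(\eps)$.

(i) In Case I, for small fixed $\eta$ and large $B$, we have $\bar G\le\Gamma_1+C\sqrt\eta\,\eps$ and $\bar q\le(1+C\sqrt\eta)Q$, where $C$ does not depend on $\eta$.

(ii) In Cases II and III, we have $\bar G\le\rho_K+o(\eps)$ and $\bar q\le Q_K+o(N)$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:pol}.
\end{IEEEproof}

\subsection{The Optimal Tradeoff}

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $B,Q\to\infty$. Uniformly in the harvest surplus $\delta$,
\begin{align}
G^*&=\Gamma_1+o(\eps+\delta^-)\qquad\text{if }Q/B\to0,\label{eq:mainA}\\
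G^*&=\Gamma_2+o(\eps+\delta^-)\qquad\text{if }Q/\sqrt B\to\infty.\label{eq:mainB}
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\emph{Remark}: The two ranges overlap, so they cover every relative growth of $B$ and $Q$. The formulas are informative when $\delta=O(\eps)$. Outside this window the theorem says only that $G^*=\delta^-+o(\eps+\delta^-)$.

A well-sized harvester lies inside the window. Suppose that harvesting capacity costs a fraction $\varrho\in(0,1)$ of the RES price per unit of energy. Since $G^*\ge\delta^-$, the variable cost $\varrho\delta+G^*$ is at least $\min\{\varrho,1-\varrho\}|\delta|$. It is $O(\eps)$ at $\delta=0$, so the best choice has $\delta=O(\eps)$.

\begin{cor}\label{cor:neutral}
If $\delta=0$ and $B,Q\to\infty$, then \eqref{eq:intro} holds. For every relative growth of $B$ and $Q$,
\[
G^*\asymp\frac1{B+Q}+\frac1{B^2}+\frac1{Q^2}.
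\]
\end{cor}
\begin{IEEEproof}
By \eqref{eq:rho} and \eqref{eq:sand}, $\Gamma_1$ lies between $\max\{x,y\}$ and $x+y$. Likewise, $\Gamma_2$ lies between the maximum and the sum of $A_b/B^2$ and $\sigma^2/(2(B+K^*))$. Since $\alpha<0$, we have $Q_K\ge K^2/(2(B+K))$, so $Q\le K^*\le2Q+B$. This proves the order estimate and the two outer lines of \eqref{eq:intro}.

In the middle range $N\delta'\to0$, so Lemma \ref{lem:prop}(ii) lets us set $\alpha=0$. Then $K^*=Q+\sqrt{Q^2+2QB}$, and $2(B+K^*)=(\sqrt Q+\sqrt{Q+2B})^2$.
\end{IEEEproof}

\emph{Remark}: In this regime, reaching a small RES power $G$ requires both $B$ and $D$ to be at least of order $G^{-1/2}$, and one of them to be at least of order $G^{-1}$. Either may be the large one. The fixed-energy model of \cite{LDC} corresponds formally to $\chi=\infty$. There $A_q=A_b=0$, and the two square-root requirements disappear.

\subsection{Comparison With Offline Scheduling}

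Much of the harvesting literature assumes that all inputs are known in advance, e.g., \cite{YU}. Let $G^{\rm off}$ be defined as $G^*$, but over policies that see the entire input sequence.

\begin{thm}\label{thm:off}
Let Assumptions \ref{a1} and \ref{a2} hold, let $\delta=0$, and let $B\to\infty$ with $Q/B$ tending to a limit in $(0,\infty)$. Put $\mathcal E(k)=\exp(k^2)\erfc(k)$, and let $k>0$ be the unique solution of
\[
(1-k^2)\mathcal E(k)+\frac{2k}{\sqrt\pi}-1=\lim\frac QB .
\]
Then $G^{\rm off}\sim\sigma^2\mathcal E(k)/(2B)$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:off}.
\end{IEEEproof}

\emph{Remark}: As $k\to\infty$, we have $\mathcal E(k)\sim1/(k\sqrt\pi)$ and $\lim Q/B\sim k/\sqrt\pi$. The offline formula then approaches $\sigma^2/(2\pi Q)$, while the causal one approaches $\sigma^2/(4Q)$. Their ratio tends to $2/\pi$.

\section{Numerical Results}\label{sec:num}

Table \ref{tab} evaluates the limits in \eqref{eq:intro} and Theorem \ref{thm:off}; the entries are not simulations. Powers are given relative to $\sigma^2/(2B)$, the value for $\sqrt B\ll Q\ll B$. With this normalization they do not depend on the arrival or fading laws.

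\begin{table}[h]
\centering
\caption{Limiting RES power for $\delta=0$, in units of $\sigma^2/(2B)$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$k$ & 0.5 & 1 & 2 & 5 & 10\\ \hline
$Q/B$ & 0.026 & 0.128 & 0.491 & 1.985 & 4.726\\ \hline
Causal & 0.797 & 0.606 & 0.385 & 0.172 & 0.088\\ \hline
Offline & 0.616 & 0.428 & 0.255 & 0.111 & 0.056\\ \hline
\end{tabular}
\end{table}

A little delay is worth a great deal. A mean backlog worth $2.6\%$ of the battery saves a fifth of the RES power, as much as enlarging the battery by a quarter. The reason is that the backlog builds up only in the periods when the battery is nearly empty.

\section{Conclusions}\label{sec:con}

We determined the leading-order tradeoff among delay, battery size and reliable power for a rate-adaptive harvesting link. The battery and the data queue pool to absorb the slow mismatch between supply and demand, while each must smooth its own input. Explicit water-level policies attain the resulting lower bounds.

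The results are asymptotic and assume i.i.d.\ slots. We have not treated correlated inputs, the finer corrections when $|\delta|\gg\eps$, or the offline problem outside the range of Theorem \ref{thm:off}.

\appendices

\section{Proof of Lemma \ref{lem:outer}}\label{app:outer}

Let $F'=-v$, so that $\av{\Delta F}=0$. The input $\omega$ is bounded and independent of the state, and $\E\omega^2=\sigma^2+O(|\delta|)$. Hence
\begin{equation}\label{eq:tay}
\E[F(W+\omega)-F(W)\mid W]=-\delta v(W)-\tfrac12\sigma^2v'(W)+O(\eps/N),
\end{equation}
where we used $1/N\le\eps$.

In (i), $F$ is convex and $v\le1$. However large $g$ and $l$ are,
\[
F(W+\omega+g-l)\ge F(W+\omega)-v(W+\omega)(g-l)\ge F(W+\omega)-g+v(W)l-Cl/N .
\]
Averaging and using \eqref{eq:cons} and \eqref{eq:tay} proves (i).

In (ii), Taylor's formula gives
\[
F(W+\omega+g-l)=F(W+\omega)-v(W)(g-l)+O((g+l)/N).
\]
Averaging in the same way proves (ii). \hfill$\blacksquare$

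\section{Proof of Lemma \ref{lem:inner}}\label{app:inner}

Put $j(\tau,h)=\psi(1+\tau,h)-\psi(1,h)-\tau\hat r_1(h)\ge0$. The definition of $\psi$ and Assumption \ref{a1} give
\begin{equation}\label{eq:fen}
l\ge\tau d-j(\tau,h),\qquad \E j(\tau,h)=\tfrac12\chi\tau^2+O(|\tau|^3).
\end{equation}
By \eqref{eq:cons}, $\av l=O(\eps)$. Taking $\tau=\pm\sqrt\eps$ in \eqref{eq:fen} gives $\sqrt\eps|d|\le l+j(\sqrt\eps,h)+j(-\sqrt\eps,h)$, so $\av{|d|}=O(\sqrt\eps)$.

Let $z$ be $q$ or $b$, and let $\sigma_z$ be $\sigma_q$ or $\sigma_b$ accordingly. Fix a smooth compactly supported function $U$, and write $\tilde u=U'$. For $z=b$ take $\ell=B$. For $z=q$ take $\ell=\ell(W)$ from \eqref{eq:airy}. In both cases $1/\ell=O(\sqrt\eps)$. Define
\[
\phi(W,z)=\frac{\sigma_z^2}{\chi}v(W)U(z/\ell),\qquad \tau=\frac{\sigma_z^2}{\chi\ell}\tilde u(z/\ell),
\]
so that $\phi_z=v\tau$. The $i$th derivative of $\phi$ in $z$ is $O(\eps^{i/2})$ for $i\le3$. Also $\phi_W=O(\eps)$, $\phi_{Wz}=O(\eps^{3/2})$ and $\phi_{WW}=O(\eps^2)$.

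Deleting the terms $g-l$ from \eqref{eq:inc} changes $\Delta\phi$ by at most $C\sqrt\eps(g+l)$, which averages to $o(\eps)$. The remaining increments are bounded. Their input parts have mean $O(\eps)$, and the input part of $\Delta z$ has second moment $\sigma_z^2+O(\eps)$. Taylor's formula therefore gives
\[
0=\av{\Delta\phi}=-\av{v\tau d}+\tfrac12\sigma_z^2\av{\phi_{zz}}+O(\eps\av{|d|})+o(\eps).
\]
Now multiply \eqref{eq:fen} by $v\ge0$ and average. Since $\tau$ is determined by the past, we obtain
\begin{equation}\label{eq:ric}
\av{vl}\ge\Big\langle\frac{\sigma_z^4v}{2\chi\ell^2}\,(\tilde u'-\tilde u^2)(z/\ell)\Big\rangle-o(\eps).
\end{equation}

1) For $z=b$, choose $\tilde u(\zeta)=k\tan(k(\zeta-\frac12))$ on $[0,1]$, with $0<k<\pi$. There $\tilde u'-\tilde u^2=k^2$. Letting $k\uparrow\pi$ proves (i).

2) For $z=q$, choose $\tilde u(\zeta)=f(\zeta/L)u(\zeta+\eta)$ on $[0,\infty)$. Here $u$ is as in \eqref{eq:airy}, and $f$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Since $f^2\le f$ and $u(\zeta)=O(\sqrt\zeta)$ at infinity,
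\[
\tilde u'-\tilde u^2+\zeta\ge f\cdot(\mu-\eta)+(1-f)\zeta-O(L^{-1/2})\ge\mu-2\eta
\]
for a large fixed $L$. By \eqref{eq:ell} and \eqref{eq:ric}, $\av{vl}+\beta\av q\ge(\mu-2\eta)\av{\beta\ell}-o(\eps)$. Letting $\eta\downarrow0$ proves (ii). \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:prop}}\label{app:prop}

1) The function $3\theta^2v^{1/3}-\delta v$ is Lipschitz near its maximizer, which is positive if $\theta>0$. The integral in \eqref{eq:gamma} therefore decreases from $\infty$ to $0$ as $\gamma$ increases over its range. So $\gamma(\theta)$ exists and is unique. By the implicit function theorem it is smooth in $(x,\delta,\theta^2)$, with a positive derivative in $\theta^2$. Also $\gamma(\theta)\le3\theta^2+\delta^-+x$. The penalty in \eqref{eq:G1} is cubic in $\theta$, so the maximizers stay away from $0$ and $\infty$, locally uniformly. Continuity follows. Scaling $x,y,\delta,\theta^2$ and $\gamma$ by a common factor gives homogeneity.

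We have $\gamma(0)=\rho(\delta,x)$ and $\gamma(\sqrt y)>3y-\delta$, which give the lower bound in \eqref{eq:sand}. By the arithmetic--geometric mean inequality, $3\theta^2v^{1/3}\le2\theta^3/\sqrt y+yv$. Comparing denominators in \eqref{eq:gamma} then gives $\gamma(\theta)-2\theta^3/\sqrt y\le\rho(\delta-y,x)$.

2) The mean $Q_K$ is at most $K$, so $K^*\ge Q$. It is continuous in $(B,K,\alpha)$. It is strictly increasing in $K$, because increasing $K$ adds mass where $w^-$ is largest. Hence $K^*$ is a continuous function of $(B,Q,\alpha)$ with values in $[0,\infty]$. The claim follows from the continuity of $\rho$ and from scaling in \eqref{eq:QK}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:pol}}\label{app:pol}

In all three cases $\eps\asymp1/N$, and $g_t,l_t$ are bounded. At level $1+\tau$, the loss $l$ is the sum of the overflow, the amount of padding, and
\[
m_\tau=\hat c_{1+\tau}-\hat r_{1+\tau}+\psi(1,h)\ge0 .
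\]
Since $\E\hat r_p=\Psi'(p)$ and $\E\hat c_p=p\Psi'(p)-\Psi(p)$,
\begin{equation}\label{eq:means}
\E(\hat r_{1+\tau}-\hat r_1)=\chi\tau+O(\tau^2),\quad
\E(\hat c_{1+\tau}-\hat c_1)=\chi\tau+O(\tau^2),\quad
\E m_\tau=\tfrac12\chi\tau^2+O(|\tau|^3).
\end{equation}
The first two differences have the sign of $\tau$, so their absolute means are $O(|\tau|)$.

We use a standard drift bound \cite{Hajek}. Let $Z_t$ have bounded increments and conditional drift at most $-s$ whenever $Z_t>0$, where $0<s\le1$. For small $c_0$,
\[
\E\exp(c_0sZ_{t+1})\le(1-c_0s^2/2)\,\E\exp(c_0sZ_t)+C,
\]
and therefore
\begin{equation}\label{eq:hajek}
\limsup_{t\to\infty}\E\exp(c_0sZ_t)\le C/s^2 .
\end{equation}
In each case, \eqref{eq:hajek} will give a set of \emph{good} states such that $\av{(1+q)\mathbf 1\{\text{not good}\}}$ is smaller than every power of $\eps$. All quantities averaged below are at most $1+q$ times a power of $1/\eps$. The other states therefore contribute $o(\eps)$. The notation $\tO$ hides powers of $\Lambda$.

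\subsection{Good States}

In Case I, the backlog has upward drift at least $c_0M\sqrt\eps$ below $q^\circ$. It has downward drift at least $c_0\sqrt\eps$ above $C/\sqrt\eps$. Since $M\sqrt\eps\,q^\circ=\Lambda^2$, we may take the good states to be those with $R\le q\le\Lambda^2/\sqrt\eps$. There is then no padding, and $W=b-o(B)$.

In Case II, we have $\delta=o(s)$. Apply \eqref{eq:hajek} to the four processes
\[
H-q,\qquad q-K,\qquad \min\{q,b\}-H,\qquad \min\{K-q,H-b\}.
\]
When the first or fourth is positive, the level is $1-s$, and padding or RES energy can only lower that process. When the second or third is positive, the level is $1+s$, and overflow cannot raise that process. By \eqref{eq:means} and the concavity of the minimum, each has drift at most $-\chi s/2$ when positive. Since $sH=B^{0.1}$, we take the good states to be those where all four are at most $H/2$.

In Case III, the battery has inward drift at least $c_0M/B$ within $B/\Lambda$ of either end. The backlog has drift at most $-\chi s/2$ above $K$. We take the good states to be those with $q\le K+B$ and $C\le b\le B-C$, where $C$ exceeds the one-slot change of $b$.

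In Cases II and III, the good states thus have the following properties.
\begin{itemize}
\item[(a)] $-K-o(N)\le W\le B$ and $q\le W^-+o(N)$.
\item[(b)] The RES is used only if $W=-K+o(N)$.
\item[(c)] Overflow or padding occurs only if $W=B-o(N)$.
\end{itemize}
In Case II, (b) follows from the second and fourth processes, since the RES is used only when $b\le C$. Property (c) follows from the first and third. In Case III they follow from $b\le B=o(N)$.

\subsection{The Smoothing Loss in Cases I and III}

In Case I, put $z=q$ and $k(\zeta)=\mu-\zeta$, and let $v$ be the function used by the policy. In Case III, put $z=b$ and $k(\zeta)=\pi^2$, and let $v$ be any slow function that is nonnegative on the good states. In both cases $\ell\asymp\eps^{-1/2}$.

Within one step of a good state, $\zeta=\tO(1)$ and, almost everywhere,
\begin{equation}\label{eq:clip}
u_M'\le u_M^2+k(\zeta).
\end{equation}
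Equality holds where $u$ is not clipped. Elsewhere the left side is zero and the right side is positive. The right side has Lipschitz constant $\tO(1)$.

Let $\phi=(\sigma_z^2/\chi)\,v(W)\int_0^\zeta u_M$, so that $\phi_z=v\tau$. Near the good states, $\tau=\tO(\sqrt\eps)$, $\phi_W=\tO(\eps)$, $\phi_{Wz}=\tO(\eps^{3/2})$ and $\phi_{WW}=\tO(\eps^2)$. Given a good state, \eqref{eq:means} yields $\E\Delta z=-\chi\tau+\tO(\eps)$ and $\E(\Delta z)^2=\sigma_z^2+\tO(\sqrt\eps)$. Taylor's formula with integral remainder and \eqref{eq:clip} give
\[
\E\Delta\phi\le-\chi v\tau^2+\frac{\sigma_z^4v}{2\chi\ell^2}\big(u_M^2+k(\zeta)\big)+\tO(\eps^{3/2})+\tO(\eps)\,\E(g+l).
\]
The term containing $u_M^2$ equals $\chi v\tau^2/2$. Also $\av{\Delta\phi}=0$, because $\E|\phi|$ is bounded in time. Using \eqref{eq:cons} and \eqref{eq:means}, we conclude that
\begin{equation}\label{eq:up}
\av{vm_\tau}\le\Big\langle\frac{\sigma_z^4v}{2\chi\ell^2}\,k(\zeta)\Big\rangle+o(\eps+\av g).
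\end{equation}

\subsection{Case I}

We have $\beta q^\circ=o(\eps)$. By \eqref{eq:ell}, inequality \eqref{eq:up} reads
\[
\av{vm_\tau}+\beta\av q\le3\theta^2\av{v^{1/3}}+o(\eps+\av g).
\]
In a good state, RES use implies $v\ge1-2\eta$, and overflow implies $v\le2\eta$. Lemma \ref{lem:outer}(ii), \eqref{eq:cons} and \eqref{eq:profile} give
\[
(1-2\eta)\av g+\beta\av q\le\gamma(\theta)+\eta\eps+2\eta(\av g+\delta)+o(\eps+\av g).
\]
Hence $\av g=O(\eps)$, $\av q=O(Q)$, and
\begin{equation}\label{eq:lagup}
\av g+\beta\av q\le\gamma(\theta)+C\eta\eps .
\end{equation}

To separate the two averages, we use a lower bound that holds for \emph{every} causal policy with $\av g=O(\eps)$ and $\av q=o(B)$. Suppose that $Q=o(B)$ and $x\asymp\eps$. Let $\theta_1=0$ or $\theta_1\asymp\sqrt\eps$, and take a function as in \eqref{eq:profile} for $\theta_1$. The event $W<-\eta'B$ has average probability at most $\av q/(\eta'B)=o(1)$. Combine Lemma \ref{lem:outer}(i) with Lemma \ref{lem:inner}(ii), or with $l\ge0$ if $\theta_1=0$. Since the accuracy in \eqref{eq:profile} is arbitrary, we get
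\begin{equation}\label{eq:laglow}
\av g+\beta(\theta_1)\av q\ge\gamma(\theta_1)-o(\eps).
\end{equation}

The maximizer $\theta$ is interior, so $d\gamma/d\beta=Q$ there. Apply \eqref{eq:laglow} with $\beta(\theta_1)=(1\pm\sqrt\eta)\beta$ and subtract \eqref{eq:lagup}. By the smoothness of $\gamma$, this gives $\sqrt\eta\,\beta\,|\av q-Q|\le C\eta\eps$. Since $\beta Q\asymp\eps$, we get $|\av q-Q|\le C\sqrt\eta\,Q$. Substituting in \eqref{eq:lagup} proves (i).

\subsection{Cases II and III}

Let $v$ be slow and nonnegative on $[-K,B]$, with $v(B)=0$. We claim that
\begin{equation}\label{eq:ver}
v(-K)\av g\le-\av{\delta'v+\tfrac12\sigma^2v'}+o(\eps+\av g).
\end{equation}
By (a), adding a constant $o(1)$ makes $v$ nonnegative on the good states, and this changes only the error term. By (b), $\av{vg}=v(-K)\av g+o(\eps+\av g)$. By (c) and \eqref{eq:cons}, overflow and padding contribute $o(\eps+\av g)$ to $\av{vl}$.

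In Case II, the remaining loss has mean $O(s^2)=o(\eps)$, and $A_b/B^2=o(\eps)$. In Case III, \eqref{eq:up} gives $\av{vm_\tau}\le A_b\av v/B^2+o(\eps+\av g)$. When the level is raised to $p=1+\tau+s$, the optimality of $\hat r_p$ gives
\[
\hat c_p-\hat c_{1+\tau}\le p\,(\hat r_p-\hat r_{1+\tau}).
\]
The extra loss is therefore $m_{\tau+s}-m_\tau\le(p-1)g\le2sg$. In both cases Lemma \ref{lem:outer}(ii) now yields \eqref{eq:ver}.

Apply \eqref{eq:ver} to the functions
\[
v_1(w)=\frac{2\rho_K}{\sigma^2f_K(w)}\int_w^Bf_K(t)\,dt,\qquad
v_2(w)=\frac{2}{\sigma^2N^2f_K(w)}\int_w^B(Q_K-t^-)f_K(t)\,dt,
\]
cut off smoothly below $-2K$. Both are slow and vanish at $B$. Also $v_1(-K)=1$ and $v_2(-K)=0$. Both are nonnegative on $[-K,B]$; for $v_2$, this holds because $Q_K-t^-$ is nondecreasing with mean zero.

The expression $-\delta'v-\frac12\sigma^2v'$ equals $\rho_K$ for $v_1$, and $(Q_K-w^-)/N^2$ for $v_2$. The first choice gives $\av g\le\rho_K+o(\eps)$. The second then gives $\av{W^-}\le Q_K+o(N)$. With (a), this proves (ii). \hfill$\blacksquare$

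\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Assume first that $\delta=O(\eps)$. By Lemma \ref{lem:prop} and \eqref{eq:rho}, each $\Gamma_i$ is $O(\eps)$ in its range. The same facts give, up to $o(\eps)$,
\begin{equation}\label{eq:deg}
\Gamma_1=(y-\delta)^+\ \text{ if }Q\ll\sqrt B,\qquad
\Gamma_1=\Gamma_2=\rho(\delta,x)\ \text{ if }\sqrt B\ll Q\ll B,\qquad
\Gamma_2=(\delta')^-\ \text{ if }Q\gg B^2 .
\end{equation}
In particular, \eqref{eq:mainB} needs a separate proof only when $Q\ge c_0B$.

\subsection{Lower Bound}

It suffices to consider policies with $\bar G=O(\eps)$ and $\bar q\le Q$.

1) Let $Q\ll\sqrt B$. Lemma \ref{lem:inner}(ii) with $v\equiv1$ and $\theta^2=y$ gives $\av l\ge3y-2y-o(\eps)$. By \eqref{eq:cons}, $\av g\ge(y-\delta)^+-o(\eps)$.

2) Let $Q\asymp\sqrt B$. Apply \eqref{eq:laglow} with a maximizer of \eqref{eq:G1}. If instead $\sqrt B\ll Q\ll B$, apply it with $\theta_1=0$.

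3) Let $Q\ge c_0B$, and write $K=K^*$. Lemma \ref{lem:inner}(i) with $v\equiv1$ gives $\av g\ge(\delta')^--o(\eps)$. By \eqref{eq:rho}, this suffices if $(B+K)\eps\to\infty$. Otherwise $K\asymp N\asymp1/\eps$ and $\alpha=O(1/N)$. Define
\[
v(w)=1-\frac{2\beta}{\sigma^2}\int_0^\infty \mathrm e^{-\alpha t}\big(K-(w-t)^-\big)^+dt,
\]
where now $\beta\asymp N^{-2}$ is chosen so that $v(B)=0$. This function is slow and nonincreasing, and it equals $1$ for $w\le-K$. Differentiation gives
\[
-\delta'v-\tfrac12\sigma^2v'=\beta(K-w^-)^+-\delta' .
\]
Integrating against $f_K$ on $[-K,B]$ gives $\rho_K=\beta(K-Q)-\delta'$. The right side above is therefore at least $\rho_K+\beta(Q-w^-)$. Lemmas \ref{lem:outer}(i) and \ref{lem:inner}(i), together with $W^-\le q$, now yield
\[
\av g\ge\rho_K+\beta(Q-\av{W^-})-o(\eps)\ge\Gamma_2-o(\eps).
\]

\subsection{Upper Bound}

Fix a small $\eta_1>0$. In Cases I--III, apply Lemma \ref{lem:pol} with $(1-\eta_1)Q$ in place of $Q$. In Case I take $\eta$ sufficiently small. In Cases II and III take $K=\min\{K^*,N/\eta_1\}$; by \eqref{eq:rho}, this truncation costs $O(\eta_1\eps)$. The policy then meets the constraint $\bar q\le Q$. Letting $\eta_1\downarrow0$ and using the continuity in Lemma \ref{lem:prop} gives the upper bound in these cases.

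The remaining ranges reduce to them, since $G^*$ is nonincreasing in $B$ and in $Q$.
\begin{itemize}
\item If $Q\ll\sqrt B$, lower $B$ to $Q^2/\eta_1$.
\item If $\sqrt B\ll Q\ll B$, lower $Q$ to $\sqrt{B/\eta_1}$.
\item If $B\ll Q\ll B^2$, lower $B$ to $\sqrt{Q/\eta_1}$.
\item If $Q\gg B^2$, lower $Q$ to $B^2/\eta_1$.
\end{itemize}
Each change preserves the order of $\eps$ and leads to Case I or Case III. In the first, second and fourth ranges, \eqref{eq:rho}, \eqref{eq:sand} and \eqref{eq:deg} show that the formula increases by at most $O(\eta_1\eps)+o(\eps)$. In the third, the pair $(Q/N,N\delta')$ moves by $O(\eta_1)+o(1)$, and Lemma \ref{lem:prop}(ii) applies. Let $\eta_1\downarrow0$ again.

\subsection{Large Surplus or Deficit}

Extra harvest can be discarded, and missing harvest can be replaced from the RES. Hence $G^*$ is nonincreasing in $\delta$, and $G^*+\delta$ is nondecreasing. By \eqref{eq:cons}, $G^*\ge\delta^-$.

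If $\delta/\eps\to-\infty$, comparison with $\delta=0$ gives $G^*=\delta^-+O(\eps)$. By \eqref{eq:rho} and \eqref{eq:sand}, the same holds for each $\Gamma_i$ in its range.

If $\delta/\eps\to+\infty$, note that $\Gamma_i\le\rho(\delta-C\eps,C\eps)$ in its range, so $\Gamma_i=o(\eps)$. Comparison with the surplus $L\eps$, for fixed $L$, gives $G^*\le\eps\rho(L-C,C)+o(\eps)$. Letting $L\to\infty$ shows that $G^*=o(\eps)$.

Every sequence of parameters has a subsequence of one of the types treated, so the estimates are uniform in $\delta$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:off}}\label{app:off}

We first control the balance alone, one level at a time. Related pathwise rules for queues without a battery appear in \cite{SSX,AP}.

\subsection{Decomposition by Levels}

Extend the inputs to negative times, which a policy can do with private randomness. Let $S_t$ be the two-sided walk with $S_0=0$ and increments $\omega_t$. For $z\in\mathbb R$, a \emph{$z$-run} is a maximal interval of slots in which $S_t+z<B$. Its \emph{weight} $T$ is the number of its slots with $S_t+z<0$. Runs are almost surely finite, since the walk has mean zero and positive variance. Define the finite measure
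\[
\Pi(\mathcal A)=\E\int\mathbf 1\{\text{a $z$-run starts in slot $1$ and has weight in }\mathcal A\}\,dz .
\]

For any policy put $Z_t=W_t-S_t$. By \eqref{eq:inc},
\[
g_t\ge(\Delta Z_t)^+=\int\mathbf 1\{Z_{t-1}\le z<Z_t\}\,dz,\qquad
q_t\ge W_t^-=\int\mathbf 1\{Z_t\le z<-S_t\}\,dz .
\]
Since $W\le B$, we have $Z\le z$ in the slot before a $z$-run. During the run, either $Z$ crosses above $z$, or the second indicator equals one in $T$ slots. Sum over the runs inside $[1,n]$, integrate over $z$, and let $n\to\infty$. Stationarity gives, for every $T_0>0$,
\begin{equation}\label{eq:offlow}
\bar G+\bar q/T_0\ge\int\min\{1,T/T_0\}\,d\Pi .
\end{equation}

Conversely, for $T_0\ge0$, consider the levels $z$ for which slot $t$ lies in a $z$-run of weight greater than $T_0$. They form a lower half-line, since lowering $z$ enlarges both the run and its weight. Let $Z_t^*$ be its endpoint. Then $W^*=S+Z^*$ is stationary, and $-C(T_0+1)\le W^*\le B$. The two integral identities and stationarity give
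\begin{equation}\label{eq:offopt}
\E(\Delta Z^*)^+=\Pi(T>T_0),\qquad \E(W^*)^-=\int_{T\le T_0}T\,d\Pi .
\end{equation}

Over any time interval, $Z^*$ changes by at most the oscillation of $S$ on that interval. Indeed, lowering $z$ by this oscillation extends a run that contains one endpoint to the whole interval.

\subsection{The Limit of $\Pi$}

Any balance confined to $[0,B]$ must be pushed upward at rate at least $\Pi(T\ge1)$. By \eqref{eq:offopt}, the choice $T_0=0$ attains this rate. By the argument of Lemma \ref{lem:first}, so does the walk clipped to $[0,B]$ at each step. For that walk, the computation of Lemma \ref{lem:outer}(ii) with $v(w)=1-w/B$ gives
\[
\Pi(T\ge1)\sim\sigma^2/(2B).
\]

In the first slot of a run with $S_t+z<0$, the value $S_t+z$ is within a constant of zero. Apply the strong Markov property and Donsker's theorem. Under $\Pi$ conditioned on $T\ge1$, the variable $\sigma^2T/(2B^2)$ converges in law to a variable $\Theta$. Here $2\Theta$ is the time that a standard Brownian motion from $0$ spends below $0$ before reaching $1$.

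The Feynman--Kac equation for this time is $f''=sf\,\mathbf 1\{w<0\}$ with $f(1)=1$. Its bounded solution gives $\E\exp(-s\Theta)=1/(1+\sqrt s)$. Inverting the transform and integrating yields
\begin{equation}\label{eq:ML}
\Pr\{\Theta>k^2\}=\mathcal E(k),\qquad \E[\Theta;\Theta\le k^2]=(1-k^2)\mathcal E(k)+2k/\sqrt\pi-1 .
\end{equation}
The second expression increases strictly from $0$ to $\infty$, so $k$ in the theorem is well defined. With $T_0=2B^2k^2/\sigma^2$, the two quantities in \eqref{eq:offopt} are asymptotic to $\sigma^2\mathcal E(k)/(2B)$ and $Q$. The lower bound now follows from \eqref{eq:offlow}.

\subsection{Implementation on the Link}

Put $s=B^{-0.6}$ and $H=B^{0.7}$, and construct $W^*$ with $B-3H$ in place of $B$. This does not change the limits above. Let $Y_t=q_t-(W_t^*)^-$. Operate at level $1+s$ if $Y_{t-1}>H$, and at level $1-s$ otherwise.

The level now depends on the future, so we bound $Y$ along sample paths. Its increments are bounded. Suppose that $Y_t>3H/2$, and consider the $n$ slots since $Y$ last rose above $H$. In these slots the level is $1+s$ and there is no padding. So the sum of $a-\hat r_{1+s}$ over them, plus twice the oscillation of $S$, is at least $H/2-C$.

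For fixed $n$, the summands are i.i.d.\ with mean at most $-\chi s/2$. By Hoeffding's maximal inequality, the event has probability at most $C\exp(-c_0(H+sn)^2/n)$. The sum over $n$ is at most $Cs^{-2}\exp(-c_0sH)$. The event $Y_t<H/2$ is treated in the same way. Padding only raises $Y$, and the probability that $Y$ has never exceeded $H$ vanishes as $t\to\infty$. Thus $|Y_t-H|\le H/2$, except with a long-run probability smaller than every power of $1/B$.

Let $b_t$ be $q_t+W_t^*$ clipped to $[0,B]$, and draw or discard the least energy that realizes this path. After the first slot these amounts are bounded. If $|Y-H|\le H/2$ at both ends of a slot, there is no padding. There is also no clipping, because $q+W^*=Y+(W^*)^+$. In such a slot, \eqref{eq:inc} gives
\[
g\le(\Delta Z^*)^++m_s+m_{-s}.
\]
By \eqref{eq:means} and \eqref{eq:offopt}, $\bar G\le\Pi(T>T_0)+O(s^2)$ and $\bar q\le\E(W^*)^-+O(H)$. The exponential bound above, applied to larger deviations of $Y$, controls the tail in the second estimate. Finally, $s^2=o(1/B)$ and $H=o(B)$. Using a slightly smaller $k$ meets the delay constraint, and the continuity of $\mathcal E$ completes the proof. \hfill$\blacksquare$

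\end{document}
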